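# A Short Proof of the Markov Boundary Criterion for Justifiable Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is justifiably fair if, once the admissible variables are fixed by intervention, the protected attribute has no effect on its outcome. Salimi, Rodriguez, Howe and Suciu showed that this can be certified without knowing the causal graph: it suffices that the Markov boundary of the outcome be admissible. Their proof develops an adjustment formula for simultaneous interventions and simplifies it with the graphoid axioms. We give a proof of a few lines that needs neither tool and, like theirs, does not assume faithfulness. It conditions on the inputs of the classifier, so the effect of the intervention on the other variables never has to be computed. The same argument proves their criterion on training data, with a sharp error bound for approximate classifiers.

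## 1 Introduction

In 1988, St George's Hospital Medical School in London was found to have discriminated against applicants by sex and race. The applicants had been screened by a program built to reproduce the decisions of its selection panel. Race was not on the application form, but surname and place of birth were [3]. Cases like this call for a test of what a decision depends on, beyond whether the protected attribute is listed among its inputs.

Salimi et al. [6] proposed such a test. The user marks some variables as *admissible*, and a classifier is *justifiably fair* if the protected attribute has no causal effect on the outcome when these variables, and possibly others, are held fixed. Their main theorem [6, Theorem 3.7] says that a classifier is justifiably fair whenever the Markov boundary of its outcome is admissible. The hypothesis concerns only the observed distribution, which is what allows their system, Capuchin, to enforce fairness by repairing data.

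**Example 1.1.** A screening program receives an applicant's sex, birthplace and exam grade, and only the grade is admissible. Suppose every combination of the three occurs in the data, and applicants with equal grades always receive equal decisions. An intervention that sets sex and grade hands the program one of these combinations. The program answers as it did in the data, so the grade determines the decision. The causal relationships among the three inputs are irrelevant.

We show that this reasoning proves the theorem in general. Table 1 compares it with the earlier arguments.

| Argument | Assumes faithfulness | Tools |
|---|---|---|
| Remark following [6, Theorem 3.7] | Yes | d-separation, path criterion |
| Proof in [6, Appendix] | No | Extended adjustment formula, graphoid axioms |
| This paper | No | Conditioning on the inputs |

*Table 1: Proofs of the Markov boundary criterion.*

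The first approach is graphical. Under faithfulness, the theorem follows from a criterion on directed paths [6, Theorem 3.5]. Later work on feature selection [1] and pre-processing [7, 8] also assumes faithfulness, and the sufficient condition used in [7, 8] is derived from the path criterion. However, faithfulness fails as soon as a classifier ignores one of its parents in the graph, as in Example 1.1.

The second approach is the only earlier proof we know that avoids faithfulness. It first establishes an extended adjustment formula [6, Theorem 2.2] by ordering the intervened variables, expanding the distribution along their parent sets, and cancelling factors with the local Markov property. It then applies Decomposition and Weak Union, and sums out the adjustment weights. The calculation is carried out for the admissible set, and larger sets are said to be similar.

Our ingredients are familiar. The invariance of a mechanism under interventions on other variables is basic to Pearl's framework [5]. Conditioning on the parents of a prediction is used, for example, by Galhotra et al. [1]. That the inputs form a Markov blanket of the outcome is noted in the appendix of [6], although it is not used there to prove the theorem. Our observation is that these facts already suffice.

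The contributions of this paper are:

- A direct proof of the criterion, for all supersets of the admissible variables at once.
- A proof of the criterion on training data [6, Corollary 3.8], with an explicit bound in place of an approximate equality.
- Examples showing that the conventions under which the theorem is stated cannot simply be dropped.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains complete proofs, which use no result of [6].

## 2 Preliminaries

Throughout, $\mathbf V$ is a finite set of variables with finite domains and joint distribution $\Pr$. Sets of variables are bold capitals, and their values are bold lowercase letters. We write $\mathbf x_{\mathbf B}$ for the restriction of a tuple $\mathbf x$ to $\mathbf B$.

### 2.1 Background on Algorithmic Fairness

**Fairness Applications.** As in [6], a *fairness application* $(\mathcal A,S,\mathbf A,\mathbf I)$ consists of an algorithm $\mathcal A: Dom(\mathbf X)\to Dom(O)$, a binary protected attribute $S$, and a partition of $\mathbf V-\{S,O\}$ into admissible variables $\mathbf A$ and inadmissible variables $\mathbf I$. The algorithm computes the outcome $O\in\mathbf V$ from inputs $\mathbf X\subseteq\mathbf V-\{O\}$, which may include $S$.

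**Markov Boundary.** A set $\mathbf B\subseteq\mathbf V-\{O\}$ is a *Markov blanket* of $O$ if

$$\Pr(o\mid\mathbf u)=\Pr(o\mid\mathbf u_{\mathbf B})$$

for every $o$ and every value $\mathbf u$ of $\mathbf V-\{O\}$ with $\Pr(\mathbf u)>0$. By averaging, the same identity holds when $\mathbf u$ is a value of any set between $\mathbf B$ and $\mathbf V-\{O\}$. An inclusion-minimal blanket is a *Markov boundary* [4]. Following [6, Section 3.2], the notation $\mathbf{MB}(O)$ presumes that the boundary is unique. Section 4 treats the case where it is not.

### 2.2 Background on Causal DAGs

**Causal DAG.** The variables are the nodes of a directed acyclic graph, which need not be known, with $\mathbf{Pa}(O)=\mathbf X$ and

$$\Pr(\mathbf v)=\prod_{V\in\mathbf V}\Pr(\mathbf v_V\mid\mathbf v_{\mathbf{Pa}(V)}).\tag{1}$$

In other words, the variables are drawn in topological order, each from its conditional distribution given its parents. The distribution is *faithful* if all its conditional independences are implied by the graph. We assume neither faithfulness nor strict positivity.

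**The do Operator.** The intervention $do(\mathbf T=\mathbf t)$ runs the same process, except that the variables in $\mathbf T$ are assigned the values $\mathbf t$. Let $Q$ be the resulting distribution. If $O\notin\mathbf T$, then on input $\mathbf x$ the outcome is still drawn from $\Pr(\cdot\mid\mathbf x)$. This is defined only when $\Pr(\mathbf x)>0$, and statements about interventions refer to those that are defined. Thus, by definition,

$$Q(\mathbf x)>0\quad\Longrightarrow\quad \Pr(\mathbf x)>0\ \text{ and }\ Q(o\mid\mathbf x)=\Pr(o\mid\mathbf x).\tag{2}$$

This convention is implicit in [6], which also defines interventions through the conditional probabilities in (1).

## 3 Defining and Certifying Justifiable Fairness

We first recall the definition and state the criterion on the outcome. We then turn to the training labels.

### 3.1 The Markov Boundary Criterion

**Definition 3.1 (Justifiable fairness [6]).** For $\mathbf K\subseteq\mathbf V-\{S,O\}$, an application is *$\mathbf K$-fair* if, for all $\mathbf k$ and $o$,

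$$\Pr(o\mid do(S=0),do(\mathbf K=\mathbf k))=\Pr(o\mid do(S=1),do(\mathbf K=\mathbf k)).\tag{3}$$

It is *justifiably fair* if it is $\mathbf K$-fair for every such $\mathbf K\supseteq\mathbf A$.

**Theorem 3.2 ([6, Theorem 3.7]).** *If $\mathbf{MB}(O)\subseteq\mathbf A$, then the application $(\mathcal A,S,\mathbf A,\mathbf I)$ is justifiably fair.*

The proof, in the Appendix, shows that both sides of (3) equal $\Pr(o\mid\mathbf k_{\mathbf{MB}(O)})$. The saving comes from the choice of conditioning set. The original proof conditions on the parents of the intervened variables, and must work out how the intervention changes the distribution. We condition on the parents of the outcome, whose mechanism the intervention leaves alone.

### 3.2 Certifying Fairness from the Training Data

Let the outcome be binary, and let $Y\notin\mathbf X$ be a binary training label. Salimi et al. call a classifier *reasonable* if $\Pr(O=1\mid\mathbf x)\approx\Pr(Y=1\mid\mathbf x)$. We call a possibly randomized classifier *$\varepsilon$-reasonable* if these two numbers differ by at most $\varepsilon$ whenever $\Pr(\mathbf x)>0$.

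**Corollary 3.3 (cf. [6, Corollary 3.8]).** *Suppose that either*

- *(a) $Y\perp\!\!\!\perp(\mathbf X-\mathbf A)\mid\mathbf X\cap\mathbf A$, or*
- *(b) $\mathbf X\supseteq\mathbf A$ and $Y\perp\!\!\!\perp(S,\ \mathbf I-\{Y\})\mid\mathbf A$.*

*Then, for every $\varepsilon$-reasonable classifier and every $\mathbf K\supseteq\mathbf A$, the two sides of (3) differ by at most $2\varepsilon$. In particular, the application is justifiably fair when $\varepsilon=0$.*

Here $S$ is grouped with the inadmissible variables, as it is in the proof of the corollary in [6] and in Section 5 of that paper. The conclusion is a form of the approximate interventional fairness studied by Zuo et al. [9].

The constant 2 is sharp. Take $\mathbf X=\{S\}$ and $\mathbf A=\emptyset$, let $S$ and $Y$ be independent fair coins, and let the classifier accept the two groups with probabilities $\frac12\pm\varepsilon$.

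## 4 Discussion

Nothing in this section is needed to prove the results above.

**Role of the Conventions.** Theorem 3.2 refers to *the* Markov boundary and to interventions that are defined. Neither convention can simply be removed. In the examples below, $\mathbf V=\{S,C,O\}$, $S$ is a fair coin, and $\mathbf A=\{C\}$.

**Example 4.1.** Let $C$ be a copy of $S$, and let the algorithm read $S$ alone and output it. Both $\{S\}$ and $\{C\}$ are Markov boundaries. The second is admissible, yet $do(S=s),do(C=c)$ gives $O=s$.

**Example 4.2.** Let $C$ again be a copy of $S$, and let the algorithm output $S\oplus C$. In the data $O=0$, so the unique boundary is empty. If we extended interventions to unseen inputs by running the algorithm on them, then $do(S=s),do(C=0)$ would give $O=s$. No condition on $\Pr$ can detect this, since the constant algorithm produces the same data.

**Randomized Algorithms.** The proof of Theorem 3.2 uses determinism only to see that $\mathbf X$ is a blanket. This also holds for a randomized algorithm whose outcome has no children: $o$ then occurs in a single factor of (1), so $\Pr(o\mid\mathbf u)=\Pr(o\mid\mathbf u_{\mathbf X})$. The theorem and its proof therefore cover such algorithms. For a randomized outcome with children, the statement is false.

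**Example 4.3.** Define $\Pr$ by flipping $S$ with probability $\frac14$ to obtain $C$, and independently flipping $C$ with probability $\frac14$ to obtain $O$. It is strictly positive, and $\mathbf{MB}(O)=\{C\}$. Like every distribution on three variables, it factorizes over the DAG with edges $S\to O$, $S\to C$ and $O\to C$. If this is the causal DAG, then

$$\Pr(O=1\mid do(S=s),do(C=c))=\Pr(O=1\mid S=s),$$

which is $\frac38$ for $s=0$ and $\frac58$ for $s=1$.

**Several Markov Boundaries.** The calculation in [6] applies to an arbitrary blanket, under two tacit conditions on the parents $\mathbf Z$ of the intervened set $\mathbf T$. It makes $O$ conditionally independent of $\mathbf Z$, which requires $O\notin\mathbf Z$. It also conditions on $(\mathbf t,\mathbf z)$ for every $\mathbf z$ the intervention can produce, which requires $\Pr(\mathbf t,\mathbf z)>0$. The factors that the intervention deletes from (1) are then positive, so $Q(\mathbf v)>0$ implies $\Pr(\mathbf v)>0$. This version needs no adjustment formula either.

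**Proposition 4.4.** *Let $\mathbf B$ be any Markov blanket of a node $O$, and let $\mathbf T\supseteq\mathbf B$ contain neither $O$ nor a child of $O$. Let $Q$ be the distribution under $do(\mathbf T=\mathbf t)$, and suppose $Q(\mathbf v)>0$ implies $\Pr(\mathbf v)>0$. Then $Q(o)=\Pr(o\mid\mathbf t_{\mathbf B})$.*

Taking $\mathbf T=\mathbf K\cup\{S\}$ and $\mathbf B\subseteq\mathbf A\subseteq\mathbf K$ gives (3).

## 5 Conclusions and Future Work

The Markov boundary criterion holds because an intervention changes the inputs of a classifier but not its response to them, and on observed inputs that response depends only on the boundary. The same reasoning bounds the unfairness of a classifier that approximates its training labels uniformly. A natural next question is which repairs preserve such a bound when the classifier is accurate only on average, since an intervention may concentrate on rare inputs.

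## References

[1] S. Galhotra, K. Shanmugam, P. Sattigeri, and K. R. Varshney. Causal feature selection for algorithmic fairness. In *SIGMOD*, 2022. arXiv:2006.06053.

[2] B. Salimi, L. Rodriguez, B. Howe, and D. Suciu. Interventional fairness: Causal database repair for algorithmic fairness. In *SIGMOD*, pages 793–810, 2019.

[3] S. Lowry and G. Macpherson. A blot on the profession. *British Medical Journal*, 296:657–658, 1988.

[4] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[5] J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

[6] B. Salimi, L. Rodriguez, B. Howe, and D. Suciu. Capuchin: Causal database repair for algorithmic fairness. arXiv:1902.08283, 2019. Extended version of [2].

[7] Y. Zheng, Y. Jiang, and K.-L. Tan. CausalPre: Scalable and effective data pre-processing for causal fairness. arXiv:2509.15199, 2025.

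[8] Y. Zheng, Y. Jiang, and K.-L. Tan. Fair data pre-processing with imperfect attribute space. arXiv:2603.26456, 2026.

[9] A. Zuo, Y. Li, S. Wei, and M. Gong. Interventional fairness on partially known causal graphs: A constrained optimization approach. arXiv:2401.10632, 2024.

## 6 Appendix

### 6.1 Proof of the Main Theorem

**Proof of Theorem 3.2:** Write $\mathbf B=\mathbf{MB}(O)$. Since $O$ is a function of $\mathbf X$, the set $\mathbf X$ is a Markov blanket. It contains a minimal one, so $\mathbf B\subseteq\mathbf X$ by uniqueness.

Fix $\mathbf K\supseteq\mathbf A$, and let $Q$ be the distribution under $do(S=s),do(\mathbf K=\mathbf k)$. For every input $\mathbf x$ with $Q(\mathbf x)>0$,

$$Q(o\mid\mathbf x)=\Pr(o\mid\mathbf x)=\Pr(o\mid\mathbf x_{\mathbf B})=\Pr(o\mid\mathbf k_{\mathbf B}).$$

The first equality is (2). The second holds because $\mathbf B$ is a blanket contained in $\mathbf X$. The third holds because $\mathbf B\subseteq\mathbf K$ and the intervention sets $\mathbf K=\mathbf k$. The last expression does not depend on $\mathbf x$, so it equals $Q(o)$. It does not depend on $s$ either, which proves (3). $\square$

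### 6.2 Proofs of the Supplementary Results

**Proof of Corollary 3.3:** Condition (b) implies (a) by summing out the variables outside $\mathbf X\cup\{Y\}$. Assume (a), put $\mathbf C=\mathbf X\cap\mathbf A$, and let $Q$ be as above. Every $\mathbf x$ with $Q(\mathbf x)>0$ satisfies $\Pr(\mathbf x)>0$ and $\mathbf x_{\mathbf C}=\mathbf k_{\mathbf C}$. By (2), $Q(O=1\mid\mathbf x)$ is therefore within $\varepsilon$ of

$$\Pr(Y=1\mid\mathbf x)=\Pr(Y=1\mid\mathbf k_{\mathbf C}).$$

Averaging over $\mathbf x$ puts $Q(O=1)$ within $\varepsilon$ of this same number for both $s=0$ and $s=1$. The two values thus differ by at most $2\varepsilon$, and so do their complements. $\square$

**Proof of Proposition 4.4:** Only values $\mathbf u$ of $\mathbf V-\{O\}$ with $\mathbf u_{\mathbf T}=\mathbf t$ and $\Pr(\mathbf u)>0$ can occur under $Q$. For such $\mathbf u$, let $d(\mathbf u)>0$ be the product of the factors of (1) indexed by $\mathbf T$. It does not involve $o$, because $\mathbf T$ contains neither $O$ nor a child of $O$. Then

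$$Q(o,\mathbf u)=\frac{\Pr(o,\mathbf u)}{d(\mathbf u)}=\Pr(o\mid\mathbf t_{\mathbf B})\,\frac{\Pr(\mathbf u)}{d(\mathbf u)}.$$

Summing over $\mathbf u$ gives $Q(o)=c\,\Pr(o\mid\mathbf t_{\mathbf B})$ with $c$ independent of $o$. Summing over $o$ gives $c=1$. $\square$
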